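# Confidence Intervals without Phase Recovery in Sparse Fourier Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiasing approach to sparse phase retrieval assumes a Gaussian design and at least $s^2$ measurements, so that the $s$-sparse signal can be recovered first. We study Fourier designs with $n\le s^{2-\delta}$ measurements and do not recover the signal. For a random support and an arbitrary set of frequencies, we determine what low-degree polynomials can learn about the nonzero coordinates: a finite, explicit list of their moments. The $m$-th moment has a polynomial-time confidence interval of length of order $s^{m-2}/\sqrt{N_m}$, where $N_m$ counts the minimal $m$-term additive relations among the frequencies. We compute, with its exact constant, the Fisher information that noiseless data offer to polynomials of degree up to $(s^2/n)^{1/15}$. It is a sum over trees, and for nonnegative signals a one-step estimator attains it. For low-pass designs this gives an infinite sequence of sharp thresholds $n\asymp s,\ s^{4/3},\ s^{3/2},\dots$, one for each moment.

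## 1 Introduction

In phase retrieval one observes noisy intensities of a signal $\beta$,
$$y_j=|x_j^*\beta|^2+\varepsilon_j,\qquad j=1,\dots,n. \tag{1.1}$$
In X-ray crystallography the $x_j$ are Fourier vectors and $\beta$ consists of $s$ atoms in a periodic cell.

For Gaussian $x_j\in\mathbb R^p$, thresholded Wirtinger flow estimates $\beta$ at the minimax rate once $n\gtrsim s^2\log(np)$ [2]. Yao [21] debiased this estimator by the method of [22] to construct confidence intervals for single coordinates. That paper closes with two questions: inference on more complicated functions of $\beta$, and inference under Fourier designs. The obstacle it names for the second is the lack of an initial estimator.

Work on Fourier designs has concentrated on recovery and stability. With oversampling, random signals of length $p$ can be recovered efficiently up to sparsity $p^{1/2-\epsilon}$ [12]. In the periodic case, uniqueness and local stability have been studied at much larger sparsity [1, 7, 23]. However, the running time of practical algorithms appears to grow exponentially in $s^2/n$ [6], and none of these results supplies an efficient initial estimator when $n$ is well below $s^2$. The confidence regions for Fourier designs in [11] assume that the phases are observed.

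We address both questions in this range. The data are invariant under translation, so a fixed coordinate of $\beta$ is not identifiable. The natural targets are symmetric functions of the nonzero coordinates, which in a crystal describe its composition. Our results hold for every set of frequencies.

1. Moments of the nonzero coordinates have asymptotically exact confidence intervals, computable in polynomial time without estimating any phase (Theorems 3.1 and 3.2).
2. The Fisher information available to low-degree polynomials is asymptotically diagonal in these moments, and we give its entries explicitly (Theorem 3.3).
3. Our estimators match the resulting lower bound in rate, and also in the constant when the noise-to-signal ratio vanishes. Other smooth additive functionals, and the individual ordered coordinates, have no consistent low-degree estimator (Theorem 3.4).

For randomly chosen frequencies we also show that exhaustive search succeeds polynomially below all of these thresholds. To our knowledge these are the first confidence intervals, and the first efficiency bounds, for sparse Fourier phase retrieval with $n\ll s^2$.

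Several ingredients have precedents. The model of independent uniform locations is Wilson's [20]. Averages of triple products of centered intensities occur in the direct methods of Karle and Hauptman [13], and the cross terms in our trees recall Hauptman's neighborhood principle [9]. Those works aim at phases, with the composition known. Kong and Valiant [14] estimate spectral moments of a covariance matrix from too few samples to estimate the matrix. Moment matching is a standard route to lower bounds for functionals [3].

Low-degree polynomials are a standard proxy for efficient algorithms [15, 17, 18]. We borrow from Carpentier, Giancola, Giraud and Verzelen [4] the idea of constructing an almost orthonormal basis. Their random graphs have independent noise given the latent variables. Our data may be a deterministic function of far fewer than $n$ random locations, and our construction of the basis is different.

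Section 2 defines the estimators and Section 3 states the theorems. Section 4 works out two designs, and Section 5 discusses limitations. The proofs are in Section 6.

## 2 Methodology

Let $G$ be the grid $\mathbb Z_p^d$ or the torus $(\mathbb R/\mathbb Z)^d$, with $d$ fixed. Its characters $e_\omega$ are indexed by frequencies in $\mathbb Z_p^d$ or $\mathbb Z^d$. A *design* is any set $\Omega=\{\omega_1,\dots,\omega_n\}$ for which $\Omega^\pm=\Omega\cup(-\Omega)$ has $2n$ elements.

The signal is $\beta=s^{-1/2}\sum_{i=1}^s a_i\delta_{t_i}$. The amplitudes $a\in\mathbb R^s$ are fixed and unknown, and the locations $t_i$ are independent and uniform on $G$. Model (1.1) becomes
$$y_j=|z_{\omega_j}|^2+\varepsilon_j,\qquad z_\omega=s^{-1/2}\sum_{i=1}^s a_ie_\omega(t_i), \tag{2.1}$$
with independent $\varepsilon_j\sim N(0,\sigma^2)$ and unknown $\sigma\ge0$. Zero amplitudes are allowed, so $s$ may be any upper bound on the sparsity that is correct up to a constant factor. Put
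$$\mu_k=\frac1s\sum_{i=1}^sa_i^k,\qquad \tau=\mu_2^2+\sigma^2 .$$
Our parameters are functions of $a$. On a grid, amplitudes that fall on the same site are added in $\beta$.

Some assumption on the support is needed. For example, $(1,4,4)$ and $(2,5,2)$ on consecutive sites have the same intensities but different third moments.

### 2.1 Choice of the initial estimator

Let $m\ge3$. Call $(\nu_1,\dots,\nu_m)\in(\Omega^\pm)^m$ *primitive* if, for $b\in\{0,\pm1\}^m$, the equation $\sum_ib_i\nu_i=0$ holds exactly when $b$ is a constant vector. Writing $\nu_i=\pm\omega_{j_i}$, the indices $j_i$ are then distinct, and we call their set a *circuit*. Each circuit comes from $2\,m!$ primitive tuples. Let $\mathcal C_m$ be the set of circuits of size $m$, and define
$$N_m=|\mathcal C_m|,\qquad \lambda_m=\frac{\sqrt{N_m}}{s^{m-2}},\qquad \lambda_2=\sqrt n .$$

For a circuit $\Gamma$ and a nonempty $B\subseteq\Gamma$,
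$$\mathbb E\prod_{j\in B}(y_j-\mu_2)=\begin{cases}s^{2-m}\,(\mu_m^2-\mu_{2m}/s),&B=\Gamma,\\ 0,&B\ne\Gamma.\end{cases}\tag{2.2}$$
To see this, expand $|z_\omega|^2-\mu_2=s^{-1}\sum_{i\ne i'}a_ia_{i'}e_\omega(t_i-t_{i'})$ in each factor. A term survives only if the signed frequencies attached to each location sum to zero. By primitivity, each location that occurs must then meet all $m$ frequencies. Hence exactly two locations occur, and the total is $s^{-m}\sum_{i\ne i'}a_i^ma_{i'}^m$.

Let $\bar y$ and $\tilde\tau$ be the sample mean and sample variance of the $y_j$. We estimate $\mu_m^2$, which is unaffected by the global sign, by
$$\tilde q_m=\frac{s^{m-2}}{N_m}\sum_{\Gamma\in\mathcal C_m}\ \prod_{j\in\Gamma}(y_j-\bar y). \tag{2.3}$$
For nonnegative amplitudes, our initial estimators are $\tilde\mu_2=\bar y$ and, for $k\ge3$,
$$\tilde\mu_k=\sqrt{\max(\tilde q_k,0)}\ \text{ if }\lambda_k\ge1,\qquad \tilde\mu_k=0\ \text{ otherwise}. \tag{2.4}$$

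### 2.2 Correction strategy

The estimator (2.3) ignores the intensities at partial sums of a circuit. These carry further information, which we organize by trees.

Consider a tree whose $m$ leaves are labelled by a circuit and whose inner vertices have degree at least three. Each edge cuts off a set $B$ of leaves, and we say that it carries the frequency $\pm\sum_{i\in B}\nu_i$. Let $\mathcal T_m$ be the set of such trees, over all circuits, in which every edge carries a frequency of $\Omega^\pm$. Stars always qualify, so $|\mathcal T_m|\asymp N_m$.

Two different edges cut off disjoint sets that do not exhaust the leaves. By primitivity they carry different frequencies. Let $J(T)\subseteq\{1,\dots,n\}$ index the frequencies of $T$, so that $m\le|J(T)|\le2m-3$. Define
$$w(T)=\prod_{x\text{ inner vertex}}\mu_{\deg x},\qquad 
\mathcal I_m(\mu,\tau)=4s^{4-2m}\sum_{T\in\mathcal T_m}\frac{w(T)^2}{\tau^{|J(T)|}}. \tag{2.5}$$

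The *Wick products* $\psi_J$ are the polynomials in $y$ defined recursively by
$$\prod_{j\in J}y_j=\sum_{B\subseteq J}\psi_B\ \mathbb E\prod_{j\in J\setminus B}y_j .$$
The moment–cumulant formula, applied with (6.1) below, expresses these expectations as explicit polynomials in $\mu_2,\dots,\mu_{2|J|}$.

Let $\tilde w$, $\tilde\psi$ and $\tilde{\mathcal I}_m$ be obtained by substituting $\tilde\mu_2,\dots,\tilde\mu_{4m}$ and $\tilde\tau$. The one-step estimator is
$$\hat\mu_m=\tilde\mu_m+\frac{2s^{2-m}}{\tilde{\mathcal I}_m}\sum_{T\in\mathcal T_m}\frac{\tilde w(T)}{\tilde\tau^{|J(T)|}}\,\tilde\psi_{J(T)}. \tag{2.6}$$
For fixed $m$ it takes $n^{O(m)}$ operations. It needs no data splitting.

### 2.3 Polynomial estimators

For a direction $\dot a\in\mathbb R^s$, define the *degree-$D$ Fisher information*
$$\mathcal I_{\le D}(a,\dot a)=\sup_f\frac{(\partial_{\dot a}\mathbb E_af(y))^2}{\operatorname{Var}_af(y)},$$
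where $f$ ranges over real polynomials of degree at most $D$ with positive variance. For a functional $\theta$, define the local minimax risk of such polynomials near a point $a^0$ by
$$R_D(\theta,\eta)=\inf_{\deg f\le D}\ \sup_{\|a-a^0\|_\infty\le\eta}\mathbb E_a\big(f(y)-\theta(a)\big)^2 .$$
The coefficients of $f$ may depend on $\Omega$, $\sigma$ and $a^0$.

## 3 Theoretical Result

Fix $\delta\in(0,1)$, $L\ge1$ and $m\ge3$, and let $K=\lceil4/\delta\rceil+2$. Limits are taken along any sequence of groups, designs and parameters satisfying
$$n\to\infty,\qquad n\le s^{2-\delta}, \tag{3.1}$$
$$\|a\|_\infty\le L,\qquad \mu_2\ge1/L,\qquad 0\le\sigma\le L, \tag{3.2}$$
$$D\to\infty,\qquad D\le(s^2/n)^{1/15}. \tag{3.3}$$

**Theorem 3.1.** *If $\lambda_m\ge1$, then*
$$\frac{\lambda_m(\tilde q_m-\mu_m^2)}{\tilde\tau^{m/2}}\xrightarrow{d}N(0,1),\qquad \mathbb E(\tilde q_m-\mu_m^2)^2=(1+o(1))\frac{\tau^m}{\lambda_m^2}.$$

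**Theorem 3.2.** *Suppose that $\lambda_m\to\infty$ and that the amplitudes are nonnegative. Then $\tilde{\mathcal I}_m/\mathcal I_m(\mu,\tau)\to1$ in probability, and*
$$\tilde{\mathcal I}_m^{1/2}\,(\hat\mu_m-\mu_m)\xrightarrow{d}N(0,1).$$
*The same holds for signed amplitudes if $\liminf|\mu_m|>0$ and the initial estimators satisfy*
$$\tilde\mu_k-\mu_k=O_P\big(1/(1\vee\lambda_k)\big),\qquad 2\le k\le4m. \tag{3.4}$$

**Remark 3.1.** Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. The intervals $\tilde q_m\pm z_{\alpha/2}\tilde\tau^{m/2}/\lambda_m$ and $\hat\mu_m\pm z_{\alpha/2}\tilde{\mathcal I}_m^{-1/2}$ have asymptotic coverage $1-\alpha$. Coverage is uniform over the amplitudes, since the sequence is arbitrary.

**Theorem 3.3.** *Let $\mu_2=1$ and $\|\dot a\|_\infty\le L$. Put $\dot\mu_k=\partial_{\dot a}\mu_k$, and assume $\dot\mu_2=0$. If $\sigma=0$, then uniformly in $a$ and $\dot a$,*
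$$\mathcal I_{\le D}(a,\dot a)=\sum_{k=3}^K\dot\mu_k^2\,\mathcal I_k(\mu,1)+o\Big(1+\sum_{k=3}^K\dot\mu_k^2\lambda_k^2\Big). \tag{3.5}$$
*If $\sigma>0$, the right side remains an upper bound.*

**Theorem 3.4.** *Let $a^0$ satisfy (3.2), with moments $\mu^0$ and $\mu_2^0=1$. Suppose that its empirical distribution converges weakly to a law $P$ with infinite support. Fix $\eta>0$.*

*(i) If $\lambda_m\to\infty$ and $\int x^m\,dP\ne0$, then*
$$\liminf\ \mathcal I_m(\mu^0,1)\,R_D(\mu_m,\eta)\ge1,\qquad \liminf\ \frac{\mathcal I_m(\mu^0,1)}{4(\mu^0_m)^2}\,R_D(\mu_m^2,\eta)\ge1 .$$

*(ii) Suppose that each $\lambda_k$ either tends to infinity or stays bounded, and let $\mathcal M=\{k\ge2:\lambda_k\to\infty\}$. Then $\liminf R_D(\theta,\eta)>0$ in both of the following cases:*

- *$\theta(a)=s^{-1}\sum_ig(a_i)$, where $g\in C^1(\mathbb R)$ and $g'$ is not in the span of $\{x^{k-1}:k\in\mathcal M\}$ in $L^2(P)$;*
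- *$\theta(a)$ is the $i$-th largest amplitude, for any $i=i(s)$.*

**Remark 3.2.** The set $\mathcal M$ is contained in $\{2,\dots,K\}$, and the assumption in (ii) always holds along a subsequence. For nonnegative amplitudes, Section 2.1 estimates every moment in $\mathcal M$ consistently. Part (ii) therefore classifies the smooth additive functionals.

When $\mu_m$ is bounded away from zero, $\mathcal I_m\asymp\lambda_m^2$. Thus the degree-$m$ polynomial $\tilde q_m$ is rate optimal among all polynomials of degree $D$. If also $\sigma\to0$, the limiting variance in Theorem 3.2 equals the bound in (i). Fixed noise with a signal of squared norm of order $s$, the scaling used in [21], corresponds to $\sigma\to0$ here.

## 4 Examples

**Proposition 4.1.** *(i) For the low-pass design $\Omega=\{1,\dots,n\}$, on the circle or on $\mathbb Z_p$ with $p>2n$, we have $N_m\asymp n^{m-1}$.*

*(ii) Let $p$ be odd and let $\Omega$ be a uniformly random $n$-subset of $\{1,\dots,(p-1)/2\}\subset\mathbb Z_p$. Then $\mathbb EN_m\sim2^{m-1}n^m/(m!\,p)$. If this diverges, then $N_m/\mathbb EN_m\to1$ in probability.*

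The theorems of Section 3 apply conditionally on a random design. The table gives the sample size at which $\lambda_m\asymp1$. If $n$ exceeds it by a diverging factor, our intervals shrink to a point. If $n$ is at most a constant multiple of it, no polynomial of degree $D$ estimates $\mu_m$ consistently.

| Moment | Low-pass design | Random design, $p\asymp s^3$ |
|---|---|---|
| $\mu_3$ | $s$ | $s^{5/3}$ |
| $\mu_4$ | $s^{4/3}$ | $s^{7/4}$ |
| $\mu_5$ | $s^{3/2}$ | $s^{9/5}$ |
| $\mu_m$ | $s^{2-2/(m-1)}$ | $s^{2-1/m}$ |

For complete data on $\mathbb Z_p$, the low-pass thresholds correspond to the sparsity levels $p,\ p^{3/4},\ p^{2/3},\dots$. Their exponents decrease to $1/2$, the empirical limit for recovery in [6].

For a random design with $p\asymp s^\gamma$ and $2<\gamma<4$, the threshold is $s^{2-(4-\gamma)/m}$, which exceeds $s^{4/3}$. The next result shows that these thresholds do not come from a lack of information.

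**Proposition 4.2.** *In Proposition 4.1(ii), suppose that $s^2=o(p)$ and $n\ge s\log^6p$. Then exhaustive search estimates $\mu_m^2$ consistently for every fixed $m$.*

## 5 Discussion

Under Fourier designs, an estimate of the signal is not a prerequisite for inference. The additive relations among the measured frequencies decide which features of the amplitudes are accessible to low-degree methods, and (2.5) gives the attainable precision.

Theorems 3.3 and 3.4 are unconditional statements about polynomials. For general polynomial-time algorithms they are evidence only, and lattice methods can outperform low-degree polynomials on essentially noiseless data [19]. We have proved a gap to exhaustive search only in the setting of Proposition 4.2.

Three problems remain open here. The first is the exact constant when $\sigma$ does not vanish. The second is to construct initial estimators satisfying (3.4) for all signed signals, which requires the relative signs of the odd moments. The third is to allow dependent locations, as in a molecule.

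## 6 Proofs

Put $\rho=\sqrt n/s\le s^{-\delta/2}$, so that $D\le\rho^{-2/15}$. All power series in $u=(u_1,\dots,u_n)$ are formal. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on their coefficients. We also use
$$\|F\|_*=\sup\{\langle F,F_1F_2\rangle:\ \|F_1\|,\|F_2\|\le1,\ F_1(0)=F_2(0)=0\},$$
which is the operator norm of the matrix $(F_{\alpha+\alpha'})_{\alpha,\alpha'\ne0}$. In bounds involving a growing exponent, $C$ depends only on $L$ and $d$.

### 6.1 A diagram expansion

Write $\nu(B)=\sum_{i\in B}\nu_i$. The joint cumulant of $e_{\nu_1}(t_1),\dots,e_{\nu_k}(t_1)$ is
$$c(\nu)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbf 1\{\nu(B)=0\},$$
where $\pi$ runs over partitions of $\{1,\dots,k\}$. Thus $|c|\le k^k$, and $c=0$ unless $\sum_i\nu_i=0$. Also $c=1$ if the full set is the only nonempty subset with sum zero. By independence,
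$$\operatorname{cum}(z_{\nu_1},\dots,z_{\nu_k})=s^{1-k/2}\mu_k\,c(\nu). \tag{6.1}$$

A *diagram* $H$ has $v\ge1$ numbered vertices, with $k_x\ge3$ numbered half-edges at vertex $x$. The half-edges are matched to form a connected multigraph, possibly with loops. If $H$ has $\ell$ edges, its *excess* is $r=\ell-v$. Since $2\ell\ge3v$, we have $r\ge1$, $v\le2r$ and $\ell\le3r$.

A *labelling* $\nu$ gives each half-edge an element of $\Omega^\pm$, with opposite values on matched half-edges. Let $c_H(\nu)$ be the product of $c$ over the vertices, and call $\nu$ *admissible* if $c_H(\nu)\ne0$. An admissible labelling is a nowhere-zero flow. If edge $e$ carries $\pm\omega_{j(e)}$, put $u^\nu=\prod_eu_{j(e)}$.

Let $g_H=(v!\prod_xk_x!)^{-1}$ and $\bar c_H=\prod_xk_x^{k_x}$. For given $v$ and $r$ there are at most $4^\ell$ degree sequences and at most $2^\ell\ell!$ matchings. Since $k^k\le e^kk!$ and $\ell!/v!\le(3r)^r$,
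$$\sum_{H\text{ of excess }r}g_H\bar c_H\le(Cr)^r. \tag{6.2}$$

**Lemma 6.1.** *Let $I_j=|z_{\omega_j}|^2$, and define*
$$\Phi(u)=\prod_{j}\frac{\exp\{u_jI_j/(1+\mu_2u_j)\}}{1+\mu_2u_j},\qquad 
A(u)=\sum_Hg_Hs^{-r}\prod_x\mu_{k_x}\sum_\nu c_H(\nu)u^\nu .$$
*Then $\mathbb E\Phi(u)=e^{A(u)}$.*

*Proof.* Introduce variables $\phi_\nu$ for $\nu\in\Omega^\pm$. Let $\mathcal G$ be the formal Gaussian expectation given by Wick's rule, with covariance $u_j$ between $\phi_{\omega_j}$ and $\phi_{-\omega_j}$ and all other covariances zero. The complex Gaussian integral gives
$$\Phi(u)=\mathcal G\exp\Big(\sum_\nu\phi_\nu z_\nu-\mu_2\sum_j\phi_{\omega_j}\phi_{-\omega_j}\Big).$$
Average over the locations using (6.1). The first cumulants vanish and the second cancel the quadratic term, so
$$\mathbb E\Phi(u)=\mathcal G\exp\Big(\sum_{k\ge3}\frac{s^{1-k/2}\mu_k}{k!}\sum_{\nu_1,\dots,\nu_k}c(\nu)\phi_{\nu_1}\cdots\phi_{\nu_k}\Big).$$
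Wick's rule turns this into the sum defining $A$, but without the requirement of connectedness. The exponential formula identifies that sum with $e^A$. Each coefficient involves finitely many diagrams, since $3v\le2\ell$. ∎

### 6.2 Counting labellings

Let $Z_k\le(2n)^{k-1}$ be the number of zero-sum tuples in $(\Omega^\pm)^k$. Suppose such a tuple also satisfies $\sum_ib_i\nu_i=0$ for an integer vector $b$ with, say, $b_1\ne b_2$. Then $\nu_3,\dots,\nu_k$ determine $(b_2-b_1)\nu_2$. Hence
$$\text{at most }|b_2-b_1|^d(2n)^{k-2}\text{ zero-sum tuples satisfy the relation }b. \tag{6.3}$$
In particular,
$$0\le Z_k-2\,k!\,N_k\le C^kn^{k-2},\qquad \lambda_k\le2^k\sqrt n\,\rho^{k-2}. \tag{6.4}$$

For a set $F$ of edges of a diagram, let $M(F)$ be the largest number of admissible labellings that agree outside $F$. Call a vertex $o$ *separating* if it has a loop or if $H-o$ is disconnected.

**Lemma 6.2.** *Let $H$ have excess $r$.*

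*(a) If $E_1,E_2$ are disjoint proper subsets of its edges, then $M(E_1)M(E_2)\le(Cn)^r$.*

*(b) Let $o$ be a vertex of degree $k$. If $o$ is separating, there are at most $(Cn)^r$ admissible labellings. Otherwise $r\ge k-2$, and there are at most $Z_k(2n)^{r+2-k}$.*

*Proof.* Let $\operatorname{cr}(F)$ be the cycle rank of $F$. The full edge set has cycle rank $r+1$. A flow is determined by its values outside any forest, so $M(F)\le(2n)^{\operatorname{cr}(F)}$.

(a) The cycle spaces of $E_1$ and $E_2$ are independent, so $\operatorname{cr}(E_1)+\operatorname{cr}(E_2)\le r+1$. Only the case of equality needs an argument.

In that case choose maximal forests in $E_1$ and $E_2$. Their $r+1$ fundamental cycles form a basis of the real cycle space of $H$. Deleting the $r+1$ edges that define these cycles therefore leaves no cycle. It follows that every flow, with values in any abelian group, is a combination of these cycles. If an admissible labelling exists, then $E_1$ and $E_2$ must partition the edges, both are nonempty, and the restriction to each is a flow.

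Choose a vertex $x$ that meets both sets. A joint cumulant vanishes if all the moments in it factor between two groups of variables. Since $c\ne0$ at $x$, there are sets $B_i$ of $E_i$-half-edges at $x$ such that
$$\nu(B_1)=-\nu(B_2)\ne0 .$$
Fix the labels on $E_2$, and fix one of the at most $2^{k_x}$ pairs $(B_1,B_2)$. Then $\nu(B_1)$ is a linear form in the $\operatorname{cr}(E_1)$ free values. Its coefficients lie in $\{0,\pm1\}$, because a cycle through $x$ has two half-edges there, with opposite values. The form must take a prescribed nonzero value, so it determines one of the free values. Thus
$$M(E_1)\le2^{k_x}(2n)^{\operatorname{cr}(E_1)-1}, \tag{6.5}$$
and (a) follows from $k_x\le6r$.

(b) If $o$ is separating, the edges split into two nonempty sets that share only the vertex $o$. This is the equality case above. There are at most $(2n)^{\operatorname{cr}(E_2)}$ flows on $E_2$, and (6.5) gives the bound. Otherwise $H-o$ is connected and has cycle rank $r+2-k$. Choose the labels at $o$ first, and then the rest. ∎

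### 6.3 Trees and the score

A *tree sum of order $k$* is a polynomial
$$U=s^{2-k}\sum_{T\in\mathcal T_k}\xi(T)\prod_{j\in J(T)}u_j$$
with bounded weights $\xi$. Let $S_k$ be the tree sum with $\xi=2w$. Every set equals $J(T)$ for $O(1)$ trees, so $\|U\|=O(\lambda_k)$.

Gluing the leaves of $T$ into one vertex $o$ gives a graph $H_T$ of excess $k-2$. The frequencies of $T$ form a labelling of it with $c_{H_T}=1$.

**Lemma 6.3.** *Let $U,U'$ be tree sums of fixed orders $k\le k'$, with weights $\xi,\xi'$.*

*(a) If $k=k'$, then $\langle U,U'\rangle=s^{4-2k}\sum_T\xi(T)\xi'(T)+o(1)$.*

*(b) If $k<k'$, then $\langle U,U'\rangle=O(\rho\lambda_k)$.*

*(c) $\|U\|_*=O(\rho)$.*

*(d) If $\xi$ is supported on trees that have an inner vertex of degree $l$, then $\|U\|=O(1\vee\lambda_l)$.*

*Proof.* (a) Call a circuit generic if it satisfies no relation with a nonconstant $b\in\{-2k,\dots,2k\}^k$. By (6.3), only $O(n^{k-2})$ circuits are not generic. It suffices to show that a tree $T$ on a generic circuit is determined by $J(T)$.

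Let $\Gamma\subseteq J(T)$ be any circuit of size $k$. By genericity, its defining relation remains true when the leaf frequencies are replaced by any real numbers with sum zero. The relation is therefore orthogonal to every real flow on $H_T$, so its support contains a minimal cut. A cut gives a signed relation, and primitivity forces $\Gamma$ to equal this cut.

The side $W$ of the cut that does not contain $o$ is a subtree of inner vertices. The cut has $2+\sum_{x\in W}(\deg x-2)$ edges, which equals $k$ only if $W$ contains every inner vertex. Hence $\Gamma$ is the circuit at the leaves of $T$. By genericity each remaining frequency determines its split of the leaves, and the splits determine $T$.

(b) There are $O(N_k)$ common monomials. Since $N_k\le(2n)^{k-1}$, the inner product is $O(N_ks^{4-k-k'})=O(\lambda_k\rho^{k-1})$.

(c) Split the matrix $(U_{\alpha+\alpha'})$ according to the graph $H_T$ and the division of its edges between the row and column indices. There are $O(1)$ pieces. For each piece, Lemma 6.2(a) bounds the product of the largest absolute row and column sums by $O(s^{4-2k}n^{k-2})$. Schur's test gives the claim.

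(d) Inner vertices are not separating in $H_T$. By Lemma 6.2(b) there are $O(Z_ln^{k-l})$ such trees. Now use (6.4). ∎

Regard $A$ as a function of free parameters with $|\mu_k|\le L^k$. Let $\partial_kA$ be its derivative in $\mu_k$, truncated to degree $D$.

**Lemma 6.4.** *For fixed $k\ge3$, $\|\partial_kA-S_k\|=O(\rho(1+\lambda_k))$. Moreover, $\sum_{k>K}kL^k\|\partial_kA\|=o(1)$.*

*Proof.* Differentiation marks a vertex $o$ of degree $k$. A monomial arises from at most $2^\ell\ell!$ labellings of $H$. So for any set $X$ of labellings,
$$\Big\|\sum_{\nu\in X}c_H(\nu)u^\nu\Big\|\le\bar c_H\,(2^\ell\ell!\,|X|)^{1/2}.$$
Combine this with (6.2), (6.4) and Lemma 6.2(b). The diagrams of excess $r$ contribute to $\partial_kA$ a polynomial of norm at most
$$(Cr)^{3r}\big(\rho^r+\lambda_k\rho^{r+2-k}\,\mathbf 1\{r\ge k-2\}\big). \tag{6.6}$$
The second term accounts for labellings in which $o$ is not separating and carries a primitive tuple. The first term accounts for all other labellings.

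Only $k/6\le r\le D$ can contribute, and in this range (3.3) gives $(Cr)^3\le\rho^{-1/2}$ for large $s$. Absorb $kL^k$ into $C^r$ and use (6.4). The sum over $k>K$ is then at most
$$\sum_{r\ge1}\rho^{r/2}+\sqrt n\sum_{r\ge K-1}\rho^{r/2}=o(1).$$

Now fix $k$, and sum (6.6) separately over $r\le2k$ and $r>2k$. Apart from the second term at $r=k-2$, the total is $O(\rho(1+\lambda_k))$.

In the remaining term $H-o$ is a tree. Splitting $o$ into leaves produces some $T\in\mathcal T_k$, together with one of the two global signs of its circuit. All half-edge labels are distinct, so each such pair arises from exactly $1/g_H$ numbered diagrams with labellings. Each has $c_H=1$. These terms sum to $S_k$. ∎

### 6.4 An almost orthonormal basis

Let $\mu_2=1$, and expand $\Phi(u)e^{-A(u)}=\sum_\alpha\chi_\alpha u^\alpha$. Each $\chi_\alpha$ equals $I^\alpha/\alpha!$ plus terms of lower degree. Thus $(\chi_\alpha)_{|\alpha|\le D}$ is a basis of the polynomials in $I$ of degree at most $D$. By Lemma 6.1, $\mathbb E\chi_\alpha=0$ for $\alpha\ne0$.

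**Lemma 6.5.** *The matrix $(\mathbb E\chi_\alpha\chi_{\alpha'})_{|\alpha|,|\alpha'|\le D}$ differs from the identity by $O(D^7\rho)=o(1)$ in operator norm.*

*Proof.* Define $u\oplus u'=(u+u'+2uu')/(1-uu')$ coordinatewise. Direct calculation gives
$$\Phi(u)\Phi(u')=\Phi(u\oplus u')\prod_j(1-u_ju_j')^{-1}.$$
The matrix in question therefore has generating function
$$e^{B(u,u')}\prod_j(1-u_ju_j')^{-1},\qquad B=A(u\oplus u')-A(u)-A(u').$$
The product alone has the identity as its coefficient matrix. Identify a series in $(u,u')$ with its coefficient matrix, truncated to degree $D$ on each side, and use the operator norm. It suffices to prove that multiplication by $B$ has norm $O(D^7\rho)$.

Expand $u_j\oplus u_j'$ on each edge $e$ of a diagram. This selects exponents $(b_e,b_e')\ne(0,0)$. The coefficients of all choices with $b_e,b_e'\le D$ are nonnegative and sum to $4D$. Subtracting $A(u)+A(u')$ removes exactly the selections in which all $b_e$ vanish or all $b'_e$ vanish. Hence
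$$E_1=\{e:b_e=0\},\qquad E_2=\{e:b_e'=0\}$$
are disjoint proper subsets of the edges.

Fix the diagram and the exponents, and write the resulting polynomial as
$$W=\sum_\nu c_H(\nu)\,u^{\alpha(\nu)}(u')^{\alpha'(\nu)},$$
summed over admissible labellings. Let $f,f'$ be unit vectors supported in degree at most $D$, and write $f^{(\alpha)}=(f_{\gamma+\alpha})_\gamma$. For any series $X$,
$$|f^\top(WX)f'|\le\bar c_H\|X\|_{\rm op}\sum_{\nu}\|f^{(\alpha(\nu))}\|\,\|f'^{(\alpha'(\nu))}\|.$$

For a fixed $\gamma$ with $|\gamma|\le D$, the condition $\alpha(\nu)\le\gamma$ leaves at most $2D$ labels for each edge outside $E_1$. Therefore
$$\sum_\nu\|f^{(\alpha(\nu))}\|^2=\sum_\gamma f_\gamma^2\,\#\{\nu:\alpha(\nu)\le\gamma\}\le(2D)^\ell M(E_1).$$
The same holds for $f'$ with $E_2$. By Cauchy–Schwarz and Lemma 6.2(a), multiplication by $W$ has norm at most $\bar c_H(2D)^\ell(Cn)^{r/2}$.

Only diagrams with $\ell\le2D$ matter. Summing over exponents and diagrams with (6.2), multiplication by $B$ has norm at most
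$$\sum_{r=1}^{2D}s^{-r}(Cr)^r(8D^2)^{3r}n^{r/2}\le\sum_{r\ge1}(CD^7\rho)^r .$$
Since $D^7\rho\le\rho^{1/15}$, the lemma follows. ∎

### 6.5 Wick products

Return to general $\mu_2$ and $\sigma$. A change of variables in Lemma 6.1 gives
$$\log\mathbb Ee^{u\cdot y}=\sum_j\Big\{\frac{\sigma^2u_j^2}2-\log(1-\mu_2u_j)\Big\}+A\Big(\frac u{1-\mu_2u}\Big). \tag{6.7}$$
Consequently, modulo the squares $u_j^2$,
$$\Psi:=\sum_J\psi_J\prod_{j\in J}u_j=e^{u\cdot y-\Lambda_\mu},\qquad \Lambda_\mu=\mu_2\sum_ju_j+A(u). \tag{6.8}$$
For a multilinear polynomial $F$, put $\psi[F]=\sum_JF_J\psi_J$. The next lemma is a version of de Jong's central limit theorem [5] for our dependent observations.

**Lemma 6.6.** *Let $F$ be multilinear of bounded degree, with $F(0)=0$. Then $\psi[F]$ is centered, its $L^q$ norm is $O(\|F\|)$ for every fixed $q$, and*
$$\operatorname{Var}\psi[F]=(1+O(\rho))\sum_JF_J^2\tau^{|J|}.$$
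*If $F$ has no linear term and $\|F\|_*=o(\|F\|)$, then $\psi[F]$ divided by its standard deviation converges to $N(0,1)$. Also, $\tilde\tau-\tau\to0$ in probability.*

*Proof.* By (6.7), the cumulant tensor of $y$ of fixed order $k\ge2$ is a bounded multiple of the diagonal tensor plus a remainder $R_k$. For $k=2$ the multiple is $\tau$. The remainder is a bounded linear combination of tensors
$$s^{-r}\sum_\nu c_H(\nu)\ \mathbf e_{j(e_1)}\otimes\dots\otimes\mathbf e_{j(e_k)},$$
where the $\mathbf e_j$ are coordinate vectors and the list $e_1,\dots,e_k$ contains every edge of $H$.

View such a tensor as a matrix by splitting its indices into two nonempty groups. The edges missed by the first group and the edges missed by the second are disjoint proper subsets. Schur's test and Lemma 6.2(a) bound the operator norm by $O(\rho^r)$.

In particular, every entry of $R_k$ is $O(\rho)$. The variables $(y_j-\mu_2)^2$ thus have means $\tau+O(\rho)$, bounded variances and covariances $O(\rho)$. Similarly $\operatorname{Var}\bar y=O(1/n)$. This proves the claim about $\tilde\tau$.

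Centering follows from (6.8). Normalize $\|F\|=1$, and write the homogeneous parts of $F$ as symmetric tensors that vanish on diagonals. By Lemma A.1, the cumulant of $\psi[F]$ of order $q\ge2$ is a sum of $O(1)$ contractions. Each contraction has $q$ row tensors, taken from $F$, and one cumulant tensor for each block of a partition.

Order the rows, and place each block between the first and last rows that it meets. By Lemma A.2 every contraction is $O(1)$, and every contraction containing some $R_k$ is $O(\rho)$. This gives the moment bounds.

In the remaining terms all blocks are diagonal, so each block meets each row at most once. For $q=2$ these terms sum to $\sum_JF_J^2\tau^{|J|}$.

Let $q\ge3$ and suppose $F$ has no linear term. By connectedness, some row $i$ shares blocks with at least two other rows. Row $i$ has at least two entries, so we can choose distinct blocks joining it to distinct rows $i'$ and $i''$. Put $i'$ first, followed by the first block. Put $i''$ last, preceded by the second block. Row $i$ now has both earlier and later indices, so Lemma A.2 bounds the term by $O(\|F\|_*)$. Thus all cumulants of order at least three tend to zero. ∎

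**Lemma 6.7.** *Let $U$ be a tree sum of order $m$. Put $\tilde\mu_k=\mu_k+h_k/(1\vee\lambda_k)$ for $2\le k\le4m$. Let $\Delta$ be the multilinear part of $\Lambda_\mu-\Lambda_{\tilde\mu}$ of degree at most $2m-3$. Then $\|\Delta\|=O(1)$ for bounded $h$. Moreover,*
$$\tilde\psi[U]-\psi[U]-\langle U,\Delta\rangle$$
*is a polynomial in $h$ of bounded degree whose coefficients tend to zero in every $L^q$.*

*Proof.* Lemma 6.4 gives $\|\partial_kA\|=O(1\vee\lambda_k)$, and $\|\sum_ju_j\|=\lambda_2$. This bounds $\Delta$.

Work with multilinear polynomials truncated to degree $2m-3$. For these, $\|F_1F_2\|\le C\|F_1\|\|F_2\|$. By (6.8), $\tilde\psi[U]=\langle U,\Psi e^\Delta\rangle$, so the expression in the lemma equals
$$\langle U,(\Psi-1)(e^\Delta-1)\rangle+\langle U,\Delta\,(\Delta/2+\Delta^2/6+\cdots)\rangle .$$
Fix $h$. The second term is $O(\|U\|_*)$. The first is $\psi[F]$ for a deterministic $F$ with $F(0)=0$ and $\|F\|=O(\|U\|_*)$. By Lemmas 6.3(c) and 6.6, both tend to zero in every $L^q$. Interpolation on a fixed finite grid of values of $h$ transfers this to the coefficients. ∎

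### 6.6 Proofs of the main results

**Proof of Theorem 3.1.** Let $U$ be the tree sum of order $m$ with weight one on stars and zero elsewhere. Then $\|U\|=\lambda_m$. Apply Lemma 6.7 with $h_2=\sqrt n(\bar y-\mu_2)$ and all other $h_k=0$. By Lemma 6.6, $h_2$ is bounded in every $L^q$. Here $\Delta$ is linear, so $\langle U,\Delta\rangle=0$. By (2.2),
$$\lambda_m^2\,(\tilde q_m-\mu_m^2+\mu_{2m}/s)=\tilde\psi[U]=\psi[U]+o_{L^2}(1).$$
Lemmas 6.3(c) and 6.6 show that $\psi[U]$ is asymptotically normal with variance $(1+o(1))\lambda_m^2\tau^m$. Finally, $\lambda_m/s=O(\rho^{m-1})$ by (6.4), so the term $\mu_{2m}/s$ is negligible. ∎

**Proof of Theorem 3.2.** For nonnegative amplitudes, $\mu_k\ge\mu_2^{k/2}$. Theorem 3.1 then shows that (2.4) satisfies (3.4). It therefore suffices to treat the general case under (3.4).

Write $\mathcal I=\mathcal I_m(\mu,\tau)$. The stars show that $\mathcal I\asymp\lambda_m^2$. Let $U$ be the tree sum with weights $2w(T)\tau^{-|J(T)|}$, and let $\tilde U$ be its plug-in version. Then
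$$\hat\mu_m=\tilde\mu_m+\tilde\psi[\tilde U]/\tilde{\mathcal I}_m,$$
and Lemma 6.3(a) gives
$$\sum_JU_J^2\tau^{|J|}=\langle U,S_m\rangle=\mathcal I+o(1). \tag{6.9}$$

Sort the trees into $O(1)$ classes by their inner degrees. Both $U$ and $\tilde U$ are linear combinations of the deterministic tree sums of these classes. If the coefficient of a class involves $\mu_k$, its tree sum has norm $O(1\vee\lambda_k)$ by Lemma 6.3(d). Hence (3.4) and Lemma 6.6 give
$$\|\tilde U-U\|=o_P(\lambda_m),\qquad \psi[\tilde U]-\psi[U]=o_P(\lambda_m).$$
For the same reason, $S_m$ changes by $O_P(1)$ in norm along the segment from $\mu$ to $\tilde\mu$. Applying (6.9) at the estimated parameters now gives $\tilde{\mathcal I}_m/\mathcal I\to1$ in probability. Applying Lemma 6.7 to each class gives
$$\tilde\psi[\tilde U]=\psi[U]+\langle U,\Delta\rangle+o_P(\lambda_m).$$

To evaluate $\langle U,\Delta\rangle$, integrate the derivatives of $\Lambda$ along the segment. The derivative in $\mu_2$ is linear in $u$, so it is orthogonal to $U$. For $k\ge3$, Lemma 6.4 replaces $\partial_kA$ by $S_k$ at a total cost of $o_P(\lambda_m)$. By Lemma 6.3(b), the terms with $k\ne m$ also contribute $o_P(\lambda_m)$. Therefore
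$$\langle U,\Delta\rangle=-(\tilde\mu_m-\mu_m)\,\mathcal I+o_P(\lambda_m).$$
The error of the initial estimator cancels, leaving
$$\hat\mu_m-\mu_m=\psi[U]/\mathcal I+o_P(1/\lambda_m).$$
Lemmas 6.3(c) and 6.6, together with (6.9), complete the proof. ∎

**Proof of Theorem 3.3.** Let $\sigma=0$ and write $f=\sum_{|\alpha|\le D}f_\alpha\chi_\alpha$, using the basis at $a$. Take a curve $a(h)$ through $a$, with tangent $\dot a$, on which $\mu_2=1$. By Lemma 6.1,
$$\sum_\alpha u^\alpha\,\mathbb E_{a(h)}\chi_\alpha=\exp(A_{a(h)}-A_a).$$
Hence $\partial_{\dot a}\mathbb Ef=\sum_{\alpha\ne0}f_\alpha\dot A_\alpha$, where $\dot A=\sum_{k\ge3}\dot\mu_k\partial_kA$. By Lemma 6.5, $\operatorname{Var}f=(1+o(1))\sum_{\alpha\ne0}f_\alpha^2$ uniformly in $f$. It follows that
$$\mathcal I_{\le D}(a,\dot a)=(1+o(1))\|\dot A\|^2 .$$
Since $|\dot\mu_k|\le kL^k$, Lemma 6.4 gives
$$\Big\|\dot A-\sum_{k=3}^K\dot\mu_kS_k\Big\|=o\Big(1+\sum_{k=3}^K|\dot\mu_k|\lambda_k\Big).$$
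Expanding the square with Lemma 6.3(a) and (b) proves (3.5).

If $\sigma>0$, replace $f$ by $\mathbb E[f\mid I]$. This is a polynomial in $I$ of degree at most $D$ whose coefficients do not depend on $a$. It has the same mean as $f$ and no larger variance. ∎

**Proof of Theorem 3.4.** We first construct a path that keeps chosen moments fixed. Let $\{2\}\subseteq\mathcal K\subseteq\{2,\dots,K\}$, and let $V$ be the span of $\{x^{k-1}:k\in\mathcal K\}$. Fix a polynomial $Q$ orthogonal to $V$ in $L^2(P)$. Let $Q_a$ be the residual of $Q$ after projection onto $V$ under the empirical distribution of $a$.

The monomials are linearly independent in $L^2(P)$. So for large $s$, $Q_a$ depends smoothly on $a$ in a fixed sup-norm neighborhood of $a^0$. Its coefficients differ from those of $Q$ by $O(\|a-a^0\|_\infty)+o(1)$. Solve
$$\dot a_i(h)=Q_{a(h)}(a_i(h)),\qquad a(0)=a^0 .$$
For a small fixed $h_0>0$, the solution exists on $[0,h_0]$, has bounded velocity, and stays within $\eta$ of $a^0$. By construction $\dot\mu_k=0$ for $k\in\mathcal K$. Theorem 3.3 applies along the path, with a larger constant $L$.

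Suppose that a polynomial $f$ of degree at most $D$ has risk at most $R$ along the path. Its bias and its standard deviation are both at most $\sqrt R$. Integrating the derivative of its mean gives
$$|\theta(a(h_0))-\theta(a^0)|\le\sqrt R\,\Big(2+\int_0^{h_0}\mathcal I_{\le D}(a,\dot a)^{1/2}\,dh\Big). \tag{6.10}$$

(i) By (6.4), $m\le K$. Take $\mathcal K=\{2,\dots,K\}\setminus\{m\}$, and let $Q$ be the residual of $x^{m-1}$ in $L^2(P)$. For small $h_0$, $\dot\mu_m$ is bounded below by a positive constant. Theorem 3.3 gives
$$\mathcal I_{\le D}(a,\dot a)^{1/2}\le(1+O(h_0)+o(1))\,\dot\mu_m\,\mathcal I_m(\mu^0,1)^{1/2}.$$
Divide (6.10) by the increment of $\mu_m$. The term 2 is negligible because $\mathcal I_m\to\infty$. Letting $s\to\infty$ and then $h_0\to0$ proves the first inequality. The second follows in the same way, since the increment of $\mu_m^2$ is $2\mu_m^0+O(h_0)$ times that of $\mu_m$.

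(ii) Take $\mathcal K=\mathcal M$. Then $\mathcal I_{\le D}=O(1)$ along the path. By (6.10), it suffices to make $\theta$ move at a speed bounded away from zero.

Polynomials are dense in $L^2(P)$, because $P$ has compact support. For an additive functional we can therefore choose $Q\perp V$ with $\int g'Q\,dP>0$. For small $h_0$ and large $s$, the speed of $\theta$ is close to this integral.

For an ordered amplitude, start from any subsequence and pass to a further one on which $\theta(a^0)\to x_0$. Consecutive orthogonal polynomials of $P$ have no common zero. Hence the one of degree $K$ or the one of degree $K+1$ is nonzero at $x_0$, and we take it as $Q$. All coordinates solve the same scalar differential equation, so their order is preserved. Thus $\theta$ moves at a speed close to $Q(x_0)$. ∎

**Proof of Proposition 4.1.** (i) Any $\nu_1,\dots,\nu_{m-1}\in[1,n/m]$ extend to a zero-sum tuple, so $Z_m\asymp n^{m-1}$. Apply (6.4).

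(ii) By (6.4), the complete design has $(1+o(1))p^{m-1}/(2\,m!)$ circuits. Each is retained with probability $(1+o(1))(2n/p)^m$, which gives the mean.

Disjoint circuits are negatively correlated. A given set of $k\le m-1$ frequencies lies in $O(p^{m-k-1})$ circuits. So given that one circuit is retained, the expected number of other retained circuits meeting it is $O(n^{m-1}/p)$. Hence $\operatorname{Var}N_m\le\mathbb EN_m+O((\mathbb EN_m)^2/n)$, and Chebyshev's inequality applies. ∎

**Proof of Proposition 4.2.** Let $I(\omega)=|z_\omega|^2$. By Hoeffding's inequality, $\max_{\omega\ne0}I(\omega)\le b:=C\log p$ with probability tending to one. Condition on locations for which this holds.

Let $\mathcal F$ consist of the functions $\min(I',b)$, where $I'$ is generated by any $s$ locations and any amplitudes in $p^{-1}\mathbb Z\cap[-L,L]$. Then $\log|\mathcal F|=O(s\log p)$, and some member is within $O(s/p)$ of $I$ at all nonzero frequencies. Let $\hat I$ be the least squares fit in $\mathcal F$.

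Use Hoeffding's inequality for sampling without replacement [10], a Gaussian tail bound and a union bound. Uniformly over $F\in\mathcal F$,
$$\frac1n\sum_j\{(F(\omega_j)-y_j)^2-\varepsilon_j^2\}=\frac1{p-1}\sum_{\omega\ne0}(F-I)^2(\omega)+O_P\Big(b^2\sqrt{\frac{s\log p}n}\Big).$$
The error term tends to zero. The zero frequency contributes $O(s^2/p)$, so $p^{-1}\sum_\omega(\hat I-I)^2\to0$ in probability.

Write $I(\omega)=s^{-1}\sum_xR(x)e_\omega(x)$, where $R(x)=\sum_{t_i-t_{i'}=x}a_ia_{i'}$, and define $\hat R$ from $\hat I$ by the same Fourier relation. Parseval's identity gives $s^{-2}\sum_x(\hat R-R)^2\to0$ in probability.

Let $\varphi(x)=\bar x^m$, where $\bar x$ is $x$ clipped to $[-L^2,L^2]$. Then
$$|\varphi(x)-\varphi(x')|\le C|x-x'|\,(|\bar x|+|x-x'|).$$
Since $R$ has at most $s^2$ nonzero entries, Cauchy–Schwarz gives $s^{-2}\sum_x\{\varphi(\hat R(x))-\varphi(R(x))\}\to0$ in probability.

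Finally, the expected number of pairs $i\ne i'$ whose difference is zero or is shared with another pair is $O(s^4/p)=o(s^2)$. Therefore
$$s^{-2}\sum_x\varphi(\hat R(x))=s^{-2}\sum_{i\ne i'}a_i^ma_{i'}^m+o_P(1)=\mu_m^2+o_P(1).\qquad∎$$

## Appendix

The following two facts are standard.

**Lemma A.1** (diagram formula [8]). *Let $y$ have moments of all orders, and let $q\ge2$. Arrange the sets $J_1,\dots,J_q$ as the rows of a table. Then*
$$\operatorname{cum}(\psi_{J_1},\dots,\psi_{J_q})=\sum_\pi\prod_{B\in\pi}\operatorname{cum}(y_j:j\in B).$$
*The sum is over the partitions of the table that connect all rows and have no block contained in a single row.*

**Lemma A.2** (cf. [16]). *Consider an ordered list of tensors in which every index is shared by exactly two tensors. View each tensor as a matrix, from the indices shared with earlier tensors to those shared with later ones. The absolute value of the full contraction is at most the product of the operator norms of these matrices.*

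Indeed, the contraction is the product of these matrices, each tensored with an identity.
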